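# On the Smoothness Forced by Third Order Convergence of the Noor–Waseem Method at a Single Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for the Noor–Waseem method deduce its order from the smoothness of the operator. We study the converse at one simple solution of one equation, with the order understood as a one-step error estimate. For operators on Banach spaces with a Lipschitz derivative, we give a necessary and sufficient condition for each order in $(2,3]$. In particular, every order above two forces the second directional derivatives to exist at the solution. This last conclusion persists when the derivative is only Hölder continuous with exponent $\gamma$, provided that $\gamma>1/2$ in a general Banach space, $\gamma>1/3$ in finite dimensions, or $\gamma>0$ on the real line. The threshold $1/3$ is exact in every finite dimension $n\ge3$: for $\gamma=1/3$ we construct an operator on which the method has order three although a second directional derivative fails to exist. For the mirror image of the method, the conclusion already fails for real equations with a Lipschitz derivative.

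**Keywords:** Noor–Waseem method; order of convergence; converse theorem; Hölder condition; directional derivative

**MSC:** 47J25; 49M15; 65H10; 65J15

## 1. Introduction

Let $T_1,T_2$ be real Banach spaces, let $B\subseteq T_1$ be open, and let $G:B\to T_2$ be continuously Fréchet differentiable. A solution $\chi^*$ of
$$G(x)=0 \tag{1}$$
can be approximated by the method of Noor and Waseem [1],
$$y_t=x_t-G'(x_t)^{-1}G(x_t),\qquad x_{t+1}=x_t-4\Big[3G'\Big(\frac{2x_t+y_t}{3}\Big)+G'(y_t)\Big]^{-1}G(x_t). \tag{2}$$
Its third order was obtained in [1] with derivatives up to the fourth. George, Sadananda, Padikkal and Argyros [2] obtained it from assumptions on the first two derivatives. Argyros, Jaiswal, Saxena and Argyros [3] gave a semi-local analysis with conditions on $G'$ alone, which does not address the order. They motivated it by the function
$$\varphi(u)=u^3\log u^2+u^5-u^4,\qquad \varphi(0)=0,$$
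whose third derivative is unbounded near $0$.

The solution considered there is $u=1$, where $\varphi$ is analytic. It is natural to ask what happens when the singularity lies at the solution itself. Since (2) uses only $G$ and $G'$, can it be of third order on an operator that has no second derivative in any sense? If not, how much smoothness does its order force?

We answer these questions at a simple solution $\chi^*$, in terms of the second directional derivatives
$$\lim_{s\downarrow0}\ \frac{G'(\chi^*+se)e-G'(\chi^*)e}{s},\qquad \|e\|=1. \tag{3}$$

- If $G'$ is Lipschitz, each order $p\in(2,3]$ is equivalent to an explicit condition along the rays from $\chi^*$ (Theorem 1). For real equations a Hölder condition at $\chi^*$ can replace the Lipschitz condition (Corollary 1).
- If $G'$ is $\gamma$-Hölder, any order above two forces the limits (3) to exist when $\gamma>1/2$, when $\dim T_1<\infty$ and $\gamma>1/3$, and when $\dim T_1=1$ (Theorem 2).
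- On $\mathbb R^n$, $n\ge3$, this is false for $\gamma=1/3$, even when the order is three (Theorem 3).

The closest earlier result known to us is Manton's necessary and sufficient condition for quadratic convergence of Newton's method to a nondegenerate critical point [4]. A Newton step uses $G'$ only at the current point. Method (2) also samples $G'$ at $y_t$, which is much closer to $\chi^*$ and may lie in another direction. This sample can cancel the error caused by a lack of smoothness, and it is responsible for the exponent $1/3$.

Section 2 studies the linear equation that governs the error along a ray. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes.

## 2. An Averaging Equation

Write $N(x_t)=x_{t+1}$ for one step of (2).

**Definition 1.** *The method has order $p$ at $\chi^*$ if there is a constant $C$ such that $\|N(x)-\chi^*\|\le C\|x-\chi^*\|^p$ for all $x$ near $\chi^*$.*

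A one-step estimate is the appropriate notion here. The equation $(u,v+f(u))=0$ is solved exactly in two steps for every $C^1$ function $f$ with $f(0)=0$, so the asymptotic rate of the sequences does not control smoothness.

Let $G(\chi^*)=0$, let $G'(\chi^*)$ be invertible, and set
$$\Phi(x)=G'(\chi^*)^{-1}G(\chi^*+x)-x,\qquad L(x)=\Phi'(x)x-\tfrac89\,\Phi\big(\tfrac32x\big).$$
Then $\Phi(0)=0$ and $\Phi'(0)=0$. All $O$-estimates refer to $x\to0$ and are uniform in the direction.

**Definition 2.** *For $a\in(1,2)\cup(2,3]$, condition $(R_a)$ means the following.*

- *For $1<a<2$: $\Phi'(x)x=O(\|x\|^a)$.*
- *For $2<a<3$: $\Phi'(x)x=2Q(x)+O(\|x\|^a)$, where $Q(\lambda x)=\lambda^2Q(x)$ for $\lambda>0$.*
- *For $a=3$: there are $C,r_0>0$ such that, for each unit vector $e$ and each $r\in(0,r_0]$, some vectors $c_1,c_2$ satisfy*
$$\|\Phi'(se)e-sc_1-s^2c_2\|\le Cr^2\qquad(0\le s\le r).$$

The vectors $c_1,c_2$ may depend on $r$, so $(R_3)$ is a one-point condition of Zygmund type. For $2<a<3$, condition $(R_a)$ implies that the limits (3) exist, uniformly in $e$.

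The next lemma is a Mercerian statement in the sense of [5] (Chapter 5). The first integral used in its proof is a device from the theory of equations with small delay [6].

**Lemma 1.** *Let $q$ be a continuous function from $(0,R]$ to a Banach space, and let $1<a\le3$. Suppose that $\|q\|\le M$ on $[4R/9,R]$ and that*
$$q(s)=2\int_1^{3/2}q(\lambda s)\,d\lambda+\rho(s),\qquad \|\rho(s)\|\le Ms^{a-3}\qquad(0<s\le 2R/3). \tag{4}$$
*Then the following hold with $C$ depending only on $a,M,R$.*

*(i) If $a<3$, then $\|q(s)\|\le Cs^{a-3}$.*

*(ii) If $a=3$, then $\|q(s)-q(r)\|\le C(1+\log(r/s))$ for $0<s\le r\le 2R/3$.*

**Proof.** (i) The number $k=2\int_1^{3/2}\lambda^{a-3}d\lambda$ is less than $1$. Let $S$ be the maximum of $s^{3-a}\|q(s)\|$ on $[\varepsilon,R]$. By (4), $S\le\max\{MR^{3-a},\,kS+M\}$. This bounds $S$ independently of $\varepsilon$.

(ii) Define
$$J(s)=\int_1^{3/2}\Big(\frac3\lambda-2\Big)q(\lambda s)\,d\lambda=\int_s^{3s/2}\Big(\frac3\sigma-\frac2s\Big)q(\sigma)\,d\sigma .$$
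Differentiating the second expression gives $J'(s)=-\rho(s)/s$. Moreover, (4) can be written as
$$q(s)=2J(s)+\int_1^{3/2}\Big(6-\frac6\lambda\Big)q(\lambda s)\,d\lambda+\rho(s).$$
The new kernel is nonnegative and has mass $k=3-6\log\frac32<1$.

Fix $\mu\in[1,3/2]$ and put $\delta(s)=q(\mu s)-q(s)$. Then $\|\delta\|\le2M$ on $[4R/9,2R/3]$. For $s\le4R/9$,
$$\|\delta(s)\|\le 2M\log\mu+2M+k\max_{[s,3s/2]}\|\delta\|\le 3M+k\max_{[s,3s/2]}\|\delta\|.$$
As in (i), it follows that $\|\delta\|\le3M/(1-k)$. One can pass from $s$ to $r$ in at most $1+\log(r/s)/\log\frac32$ steps of ratio at most $3/2$, which proves (ii). □

**Lemma 2.** *Let $a\in(1,2)\cup(2,3]$. Then $L(x)=O(\|x\|^a)$ if and only if $(R_a)$ holds. In particular, $(R_3)$ implies $(R_a)$ for $2<a<3$.*

**Proof.** Fix a unit vector $e$ and put $f(s)=\Phi(se)$. The constants below do not depend on $e$. We have
$$L(se)=sf'(s)-\tfrac89f\big(\tfrac32s\big),$$
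and the right side annihilates $s^2$ and $s^3$.

If $(R_a)$ holds, then $f'$ differs on $[0,r]$ from a function $sc_1+s^2c_2$ by $O(r^{a-1})$. Integrating and taking $s=2r/3$ gives $L(\frac23re)=O(r^a)$.

Conversely, let $L(x)=O(\|x\|^a)$. Set $F(s)=f(s)/s^2$ and $q=F'$. Then
$$f'(s)=2sF(s)+s^2q(s),\qquad \frac{L(se)}{s^3}=q(s)-\frac2s\Big(F\big(\tfrac32s\big)-F(s)\Big).$$
Since $\Phi'$ is bounded near $0$, Lemma 1 applies with $M$ and $R$ independent of $e$.

If $a<2$, then $q=O(s^{a-3})$ and $F=O(s^{a-2})$, so $f'=O(s^{a-1})$.

If $2<a<3$, then $q$ is integrable at $0$ and $F(s)=F(0+)+O(s^{a-2})$. Hence $f'(s)=2sF(0+)+O(s^{a-1})$, and we take $Q(se)=s^2F(0+)$.

If $a=3$, Lemma 1(ii) gives $F(s)=F(0+)+sq(r)+O\big(s(1+\log(r/s))\big)$ for $s\le r$. Therefore
$$f'(s)=2sF(0+)+3s^2q(r)+O\big(s^2(1+\log(r/s))\big).$$
Since $s^2(1+\log(r/s))\le r^2$, this is $(R_3)$. □

## 3. Order of Convergence and Smoothness

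We use the following conditions, in which $\kappa>0$ and $0<\gamma\le1$.

$(h1)$ $G$ is continuously differentiable on $B$, $G(\chi^*)=0$, and $G'(\chi^*)$ has a bounded inverse.

$(h2)$ $\|\Phi'(x)-\Phi'(x')\|\le\kappa\|x-x'\|^\gamma$ for all $x,x'$ near $0$.

$(h3)$ $\|\Phi'(x)\|\le\kappa\|x\|^\gamma$ for all $x$ near $0$.

The method is affine invariant, so we assume that $\chi^*=0$ and $G(x)=x+\Phi(x)$. Put
$$y=y(x)=x-G'(x)^{-1}G(x),\qquad z=z(x)=\frac{2x+y}3,\qquad A=\tfrac34G'(z)+\tfrac14G'(y).$$
Direct substitution gives
$$G'(x)\,y=\Phi'(x)x-\Phi(x), \tag{5}$$
$$A\,N(x)=D(x):=\tfrac34\Phi'(z)x+\tfrac14\Phi'(y)x-\Phi(x). \tag{6}$$
By (5), $y=o(\|x\|)$, and so $A\to I$. Thus **the method has order $p$ if and only if $D(x)=O(\|x\|^p)$.**

**Lemma 3.** *Assume $(h1)$ and $y(x)=O(\|x\|^b)$ with $b>1$.*

*(i) Under $(h2)$, $D(x)=\frac98L(\frac23x)+O(\|x\|^{1+\gamma b})$.*

*(ii) If $\Phi'(x)=O(\|x\|^\alpha)$ with $0<\alpha\le1$, then $D(x)=\frac98L(z(x))+O(\|x\|^{1+\alpha b})$.*

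*(iii) If $\dim T_1<\infty$, every small vector $\zeta$ equals $z(x)$ for some $x$ with $\|x\|\le2\|\zeta\|$.*

**Proof.** (i) We have $\frac98L(\frac23x)=\frac34\Phi'(\frac23x)x-\Phi(x)$. Both $\Phi'(z)-\Phi'(\frac23x)$ and $\Phi'(y)$ are $O(\|y\|^\gamma)$.

(ii) Since $x=\frac32z-\frac12y$,
$$D(x)-\tfrac98L(z)=\tfrac14\Phi'(y)x-\tfrac38\Phi'(z)y+\big[\Phi(\tfrac32z)-\Phi(x)\big].$$
The first term is $O(\|x\|^{1+\alpha b})$ and the other two are $O(\|x\|^{\alpha+b})$. Finally, $\alpha+b-(1+\alpha b)=(1-\alpha)(b-1)\ge0$.

(iii) For small $\zeta$, the continuous map $x\mapsto\frac32\zeta-\frac12y(x)$ sends the ball $\|x-\frac32\zeta\|\le\frac12\|\zeta\|$ into itself. By Brouwer's theorem it has a fixed point, and this point satisfies $z(x)=\zeta$. □

**Theorem 1.** *Assume $(h1)$, and $(h2)$ with $\gamma=1$. Let $2<p\le3$. Method (2) has order $p$ at $\chi^*$ if and only if $(R_p)$ holds.*

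**Proof.** By (5), $y=O(\|x\|^2)$. Lemma 3(i) gives $D(x)=\frac98L(\frac23x)+O(\|x\|^3)$, and Lemma 2 completes the proof. □

Without the Lipschitz condition, the remainders in Lemma 3 may be much larger than $\|x\|^p$. They have to be reduced in several stages.

**Theorem 2.** *Assume $(h1)$ and one of the following:*

*(a) $(h2)$ holds with $\gamma>1/2$;*

*(b) $\dim T_1<\infty$ and $(h2)$ holds with $\gamma>1/3$;*

*(c) $\dim T_1=1$ and $(h3)$ holds with some $\gamma>0$.*

*If method (2) has order $p>2$ at $\chi^*$, then $(R_a)$ holds for some $a\in(2,3)$. In particular, the limits (3) exist uniformly in $e$.*

**Proof.** Decreasing $\gamma$ if necessary, we may assume that $\gamma<1$. Condition $(R_{1+\gamma})$ holds in each case.

Suppose that $(R_b)$ holds for some $b\in[1+\gamma,2)$. Integration along rays gives $\Phi(x)=O(\|x\|^b)$, and then $y=O(\|x\|^b)$ by (5). We claim that
$$L(x)=O\big(\|x\|^p+\|x\|^{1+\alpha b}\big),\qquad 
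\alpha=\begin{cases}\gamma&\text{in case (a)},\\ \nu b,\ \text{ where }\nu=\gamma/(1+\gamma),&\text{in case (b)},\\ b-1&\text{in case (c)}.\end{cases} \tag{7}$$

In case (a), this follows from Lemma 3(i). In the other two cases it follows from Lemma 3(ii) and (iii), once we know that $\Phi'(x)=O(\|x\|^\alpha)$. In case (c), that estimate is $(R_b)$ itself. In case (b), take a unit vector $e$ and $h=\|x\|^{b/(1+\gamma)}\le\|x\|$. Then
$$\|\Phi'(x)e\|\le\frac{\|\Phi(x+he)-\Phi(x)\|}{h}+\kappa h^\gamma=O(\|x\|^{\nu b}).$$
This proves (7).

In the three cases, the gain $1+\alpha b-b$ equals
$$1-(1-\gamma)b,\qquad \Big(1-\frac b2\Big)^2+\Big(\nu-\frac14\Big)b^2,\qquad (b-1)^2,$$
respectively. Since $\gamma>1/3$ is equivalent to $\nu>1/4$, the relevant function has a positive minimum on $[1+\gamma,2]$.

Choose $m>0$ smaller than this minimum, than $p-2$ and than $1$, and such that $1+\gamma+jm\ne2$ for all integers $j$. By (7) and Lemma 2, $(R_b)$ implies $(R_{b+m})$ whenever $b=1+\gamma+jm<2$ with $j\ge0$. After finitely many steps the exponent lies in $(2,3)$. □

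**Corollary 1.** *Let $T_1=T_2=\mathbb R$. Assume $(h1)$, and $(h3)$ with some $\gamma>0$. For $2<p\le3$, method (2) has order $p$ at $\chi^*$ if and only if $(R_p)$ holds.*

**Proof.** By Theorem 2 and Lemma 2, either property implies $(R_a)$ for some $a\in(2,3)$. Hence $\Phi'(x)=O(|x|)$ and $y=O(x^2)$. Lemma 3(ii) gives $D(x)=\frac98L(z(x))+O(|x|^3)$. The equivalence now follows from Lemma 3(iii) and Lemma 2. □

Next we show that the exponent in Theorem 2(b) is exact.

**Theorem 3.** *For every $n\ge3$ there is an operator $G$ from a neighborhood of $\chi^*=0$ in $\mathbb R^n$ to $\mathbb R^n$ with the following properties. It satisfies $(h1)$, and $(h2)$ with $\gamma=1/3$. Method (2) has order three at $0$. The limit (3) does not exist for some unit vector $e$.*

The construction places the roughness of $G$ in two thin cusps around the positive $u$- and $v$-axes. When $x$ lies near one axis, its Newton point $y$ is steered into the cusp around the other. Its position across that cusp is chosen so that the term $\frac14\Phi'(y)x$ in (6) cancels the rest of the error.

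**Proof.** It suffices to take $n=3$, since further coordinates can be mapped identically. Write $x=(u,v,w)$ and $\xi=(u,v)$.

*Step 1: a class of functions.* Let $\mathcal S^m$ consist of the functions $f(u,v)$, defined for $u\in\mathbb R$ and $v$ below some positive number, with the following properties. They vanish for $v\le0$. For $v>0$ they are $C^2$, vanish when $|u|\ge Cv^{3/2}$, and satisfy
$$|\partial_u^i\partial_v^jf|\le Cv^{m-3i/2-j}\qquad(i+j\le2),$$
where $C$ depends on $f$.

By the chain rule, $\mathcal S^m$ is preserved by positive dilations of the variables and by the substitutions $u\mapsto u+cv^2$. Multiplication by $u$ raises $m$ by $3/2$, and multiplication by $v$ raises it by $1$.

A function in $\mathcal S^3$ has a continuous gradient and bounded second derivatives, so its gradient is Lipschitz. A function $f\in\mathcal S^2$ is $C^1$, and for $v>0$ it satisfies $|\nabla f|\le Cv^{1/2}$ and $|\nabla^2f|\le C/v$. Take small points $\xi,\xi'$ with $v\ge v'$ and $v>0$. Use the first bound if $|\xi-\xi'|\ge v^{3/2}$, and the second otherwise. In both cases
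$$|\nabla f(\xi)-\nabla f(\xi')|\le C'|\xi-\xi'|^{1/3}.$$

*Step 2: the operator.* Fix a smooth $\theta:\mathbb R\to[0,1]$ with support in $(-\frac12,\frac12)$ and $\theta=1$ on $[-\frac14,\frac14]$. Let $K\ge1$. For $v>0$ define
$$P(u,v)=Kv^2\,\theta\Big(\frac uv\Big),\qquad \psi(u,v)=\Big(v^2\sin\log v+\frac{u^2}{2v}\Big)\theta\Big(\frac u{v^{3/2}}\Big),$$
and let both vanish for $v\le0$. The function $P$ is positively homogeneous of degree two and has a Lipschitz gradient. Also $\psi\in\mathcal S^2$, $\psi_u\in\mathcal S^{1/2}$ and $\psi_v\in\mathcal S^1$. Consequently
$$d(\xi):=\tfrac34\psi'(z^0)\xi-\psi(\xi),\qquad z^0=\Big(\frac{2u+Kv^2}3,\frac{2v}3\Big),$$
belongs to $\mathcal S^2$.

For $0<v\le K^{-2}$, the function $d$ vanishes unless $|u|\le v^{3/2}$. Hence $|d|\le Mv^2$ there, where $M\ge1$ depends only on $\theta$. Now fix $K=(32M)^2$ and put $g=-4Kv\,d$. Then $g\in\mathcal S^3$, and for small $v>0$,
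$$|g|\le\tfrac18K^{3/2}v^3. \tag{8}$$

We need a function $\eta\in\mathcal S^3$ with
$$(u-Kv^2)\eta_u+v\eta_v-\eta=g. \tag{9}$$
In the variables $\tilde u=u+Kv^2$ and $v$, the equation reads $\tilde u\,\tilde\eta_{\tilde u}+v\,\tilde\eta_v-\tilde\eta=\tilde g$. It is solved by
$$\tilde\eta(\tilde u,v)=\int_0^1\tilde g(\lambda\tilde u,\lambda v)\,\lambda^{-2}\,d\lambda .$$
For $i+j\le2$, the derivative $\partial_{\tilde u}^i\partial_v^j$ of the integrand is bounded by $C\lambda^{1-i/2}v^{3-3i/2-j}$. The integrand also vanishes for $|\tilde u|\ge Cv^{3/2}$. Thus $\eta\in\mathcal S^3$.

Put $\Psi(u,v)=\psi(u,v)+\psi(v,u)$ and define, near the origin,
$$G(u,v,w)=\big(u+P(u,v)+\eta(v,u),\ \ v+P(v,u)+\eta(u,v),\ \ w+\Psi(u,v)\big).$$
Then $G(0)=0$ and $G'(0)=I$, and $G'$ is $\frac13$-Hölder by Step 1. The third component of $G(0,s,0)$ is $s^2\sin\log s$. Hence the limit (3) does not exist for $e=(0,1,0)$.

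*Step 3: reduction to the third component.* The first two components of $G$ form a planar map that does not depend on $w$. Its derivative is Lipschitz. It satisfies $(R_3)$ with $c_2=0$, because $P$ is homogeneous and $u\eta_u+v\eta_v=O(v^3)$. By Theorem 1, the first two components of $D(x)$ are $O(|\xi|^3)$.

From now on, $y=(y_1,y_2)$ and $z$ denote the first two coordinates of the points in (6). It remains to prove that
$$D_3=\tfrac34\Psi'(z)\xi+\tfrac14\Psi'(y)\xi-\Psi(\xi)=O(|\xi|^3).$$
Suppose that $\xi$ lies outside both cones $\{|u|<v/2\}$ and $\{|v|<u/2\}$. Then $y=0$, $z=\frac23\xi$ and $D_3=0$. Since $G$ commutes with the exchange of $u$ and $v$, we may therefore assume that $|u|<v/2$. In this cone, (5) and Euler's identity for $P$ give
$$(1+P_u)y_1+P_vy_2=P,\qquad \eta_uy_1+(1+\eta_v)y_2=u\eta_u+v\eta_v-\eta. \tag{10}$$
We also use that, in the cusp $|y_2|<\frac14y_1^{3/2}$,
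$$\Psi(y)=y_1^2\sin\log y_1+\frac{y_2^2}{2y_1}. \tag{11}$$

*Step 4: the case $v/8\le|u|<v/2$.* For small $\xi$, the function $\eta$ vanishes near $\xi$. By (10), $y_2=0$ and $0\le y_1=O(v^2)$. By (11), or by $\Psi'(0)=0$ if $y_1=0$, we have $\Psi'(y)=O(v^2)$. The points $\xi$ and $z=\frac23\xi+O(v^2)$ lie outside the support of $\Psi$. Hence $D_3=O(v^3)$.

*Step 5: the case $|u|<v/8$.* Here $P=Kv^2$ near $\xi$. By (9) and (10),
$$y_1=Kv^2-2Kvy_2,\qquad (1+\eta_v-2Kv\eta_u)\,y_2=g.$$
Since $\eta_v=O(v^2)$ and $\eta_u=O(v^{3/2})$, we obtain
$$y_1=Kv^2+O(v^4),\qquad y_2=g+O(v^5).$$
By (8), $|y_2|<\frac14y_1^{3/2}$ for small $v$. So (11) applies and gives
$$\Psi'(y)\xi=u\cdot O(v^2)+\frac{vy_2}{y_1}=-4d(\xi)+O(v^3).$$
Near $\xi$ and $z$ we have $\Psi=\psi$. Moreover, $z-z^0=O(v^3)$, and $|\nabla^2\psi|=O(1/v)$ on the segment joining these two points. Hence
$$\tfrac34\Psi'(z)\xi-\Psi(\xi)=d(\xi)+O(v^3).$$
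Adding one quarter of the previous estimate yields $D_3=O(v^3)$. □

The position of the nodes also matters. Reflecting the quadrature rule behind (2) gives the other scheme of [1],
$$x_{t+1}=x_t-4\Big[G'(x_t)+3G'\Big(\frac{x_t+2y_t}3\Big)\Big]^{-1}G(x_t). \tag{12}$$

**Proposition 1.** *Assume $(h1)$, and $(h2)$ with $\gamma=1$. If method (2) has order three at $\chi^*$, so does method (12). The converse fails. Let $\tau>0$ satisfy $\tan(\frac\tau2\log3)=\frac\tau2$, and let*
$$G(u)=u+u^2\sin(\tau\log|u|),\qquad G(0)=0.$$
*Then $G'$ is Lipschitz and method (12) has order three at $0$. However, the limits (3) do not exist, and method (2) has no order $p>2$ at $0$.*

**Proof.** As in (6) and Lemma 3(i), method (12) has order three if and only if
$$\tfrac14\Phi'(x)x+\tfrac34\Phi'\big(\tfrac13x\big)x-\Phi(x)=O(\|x\|^3).$$
Along a ray, the left side multiplies the power $s^\sigma$ by $\frac\sigma4(1+3^{2-\sigma})-1$. This factor vanishes for $\sigma=2$ and $\sigma=3$. The first assertion therefore follows from Theorem 1 and the argument in the first part of Lemma 2.

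For $\sigma=2+i\tau$, put $\omega=\frac\tau2\log3$. Multiplying the factor by $e^{i\omega}$ gives $i(\frac\tau2\cos\omega-\sin\omega)$, which vanishes for the stated $\tau$. Such values exist, since $\tan\omega=\omega/\log3$ has a root in $(\pi,3\pi/2)$; this root gives $\tau\approx8.14$. As $\Phi(u)=\operatorname{Im}|u|^{2+i\tau}$, method (12) has order three.

Finally, $\Phi''$ is bounded away from the point $0$ and $\Phi'$ is continuous, so $G'$ is Lipschitz. The quotient $\Phi'(u)/u=2\sin(\tau\log|u|)+\tau\cos(\tau\log|u|)$ has no one-sided limit at $0$. Theorem 2 then excludes every order above two for method (2). □

## 4. Examples

**Example 1.** Move the singularity of the function $\varphi$ in Section 1 to a simple solution by taking $G(u)=u+\varphi(u)$ and $\chi^*=0$. The derivative is Lipschitz near $0$. For $0<s\le r$,
$$|3s^2\log s^2-3s^2\log r^2|\le 3r^2,$$
so $(R_3)$ holds. Method (2) therefore has order three, although $G'''$ is unbounded at the solution. Since $y=O(|u|^3\log(1/|u|))$, formula (6) gives the error constant
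$$\lim_{u\to0}\frac{N(u)}{u^3}=\frac23-2\log\frac32\approx-0.144 .$$
For the trapezoidal Newton method [7], the same computation gives the ratio $\log|u|+1+o(1)$. That method does not have order three on this equation.

**Example 2.** On $C[0,1]$, let
$$G(x)(s)=x(s)+\int_0^1k(s,\sigma)\,x(\sigma)|x(\sigma)|\,d\sigma,$$
where the kernel $k$ is continuous and not identically zero. The derivative is Lipschitz and $\Phi$ is positively homogeneous of degree two. By Theorem 1, the method has order three at $\chi^*=0$. Since $\Phi$ is odd and nonzero, $G''(0)$ does not exist, so results that assume a second Fréchet derivative do not apply. This also shows that Theorem 2 cannot yield more than one-sided directional derivatives.

**Example 3.** Let $G(u)=u+|u|^a$ with $2<a<3$. By Theorem 1, the method has order $a$ at $0$ and no higher order. Thus every order between two and three occurs.

## 5. Conclusions

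For a Lipschitz derivative, method (2) has order $p\in(2,3]$ at a simple solution exactly when $(R_p)$ holds. For a $\gamma$-Hölder derivative, Table 1 shows when an order above two forces the second directional derivatives to exist.

**Table 1.** Does an order $p>2$ force the limits (3) to exist?

| Dimension of $T_1$ | Yes | No, even for $p=3$ |
|---|---|---|
| $1$ | every $\gamma>0$ | none |
| $2$ | $\gamma>1/3$ | not decided |
| finite, at least $3$ | $\gamma>1/3$ | $\gamma\le1/3$ |
| infinite | $\gamma>1/2$ | $\gamma\le1/3$ |

The last entry follows by applying Theorem 3 on a three-dimensional subspace and the identity on a closed complement. We have not decided the range $\gamma\le1/3$ in the plane, the range $1/3<\gamma\le1/2$ in infinite dimensions, or the case of a real equation whose derivative is merely continuous.
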